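# Codebook Response: The Optimal Privacy Loss of Synthetic Documents for Arbitrary Text Mining Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A text can be anonymized by replacing it with a random synthetic document of the same format. Differentially private methods of this kind, starting with SynTF, need very large privacy parameters. We determine how large the parameter must be, for every mechanism and every family of analysis tasks. The answer is $\ln N+\ln(\Delta/\alpha)$, where $\alpha$ is the permitted error, $\Delta$ is the largest possible error, and $N$ is the size of the smallest set of documents that is a net for all mixtures of the tasks at once. The leading constant of our lower bound is arbitrarily close to 1 if the radius of the net may change by a constant factor. The same number $N$ marks the threshold at which authorship attribution becomes preventable.

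These results follow from a structure theorem. Every $\varepsilon$-differentially private synthesizer can be replaced by one that draws from a fixed list of about $e^{(1+1/j)\varepsilon}$ documents, while the error on every task grows by a factor of about $j$. With about $e^{2\varepsilon}$ documents, the factor is $3+\eta$ and the privacy parameter is unchanged. The bounds do not depend on the vocabulary, the document length or the number of tasks. We prove that the factor 3, the exponent 2 and the asymptotic trade-off in $j$ are optimal.

## 1 Introduction

Programs that filter, classify and retrieve text rarely need to know who wrote it. The text may identify its author nonetheless, even after all names are removed. One remedy is to hand the analyst a *synthetic* document. It has the format of the original, so existing tools can process it, and it is randomized, so its source can be denied.

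Weggenmann and Kerschbaum [1] gave this approach a differential privacy guarantee. Their SynTF mechanism samples words from a document and substitutes each of them using the Exponential mechanism. Their best configuration has a privacy loss of 25.4 for each of 150 output words. They argue heuristically that large losses are inherent. In support, they prove that the Exponential mechanism needs a parameter logarithmic in the size of its output space if each input has few good outputs.

This leaves open what the best mechanism can do. A designer may choose any output distribution, and which outputs are good depends on a task that the mechanism does not know. If utility is measured by one metric, a packing argument [2] settles the matter. With many possible tasks, packing bounds can be too small by an unbounded factor (Section 4.2).

We solve the general problem using a feature of the model in [1]: the input and output spaces coincide. The accuracy guarantee of a synthesizer therefore also applies to its own outputs. We show that this forces every private synthesizer to be replaceable by a finite list of documents.

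**Contributions.** We make the following contributions:

- In Sections 3.3 and 3.4, we prove that randomized response on a fixed codebook matches any $\varepsilon$-differentially private synthesizer on all tasks at once. It loses a factor $j+O(\sqrt j)$ in error and essentially $1+1/j$ in privacy loss. This yields a formula for the optimal loss (Theorem 3.6).
- In Section 3.4.1, we locate the number of suspects at which attribution can be prevented. The result covers all synthesizers, whether differentially private or not.
- In Section 3.4.2, we reduce the error factor to $3+\eta$ while keeping $\varepsilon$ exactly. As a corollary, the logarithmic dependence on the vocabulary suggested in [1] holds for every mechanism, once redundant words are discounted.
- In Section 4, we prove matching lower bounds and show that the results fail for mechanisms whose outputs are not documents.

## 2 Preliminaries

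In this section, we define tasks and privacy, and we collect some standard tools. Constants in $O(\cdot)$ are absolute.

### 2.1 Documents and Tasks

Let $\Omega$ be a finite or countable set of *documents*, such as all texts or all term frequency vectors over a vocabulary.

**Definition 2.1 (Synthesizer).** A *synthesizer* is a stochastic matrix $K$ on $\Omega$. On input $x$, it outputs $y$ with probability $K(x,y)$. We write $K(x,S)=\sum_{y\in S}K(x,y)$ and $Kf(x)=\sum_yK(x,y)f(y)$.

**Definition 2.2 (Task, error and bias).** A *task* is a bounded pseudometric $\rho$ on $\Omega$. A *statistic* is a bounded function $f:\Omega\to\mathbb R$. We set
$$\operatorname{err}_K(\rho)=\sup_x\sum_yK(x,y)\rho(x,y),\qquad \operatorname{bias}_K(f)=\sup_x|Kf(x)-f(x)|.$$

A statistic $f$, such as a relevance score, defines the task $\rho_f(x,y)=|f(x)-f(y)|$. A classifier defines the task that equals 1 when two labels differ and 0 otherwise. The distance between two document embeddings is a task as well. Linearity is not required.

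A *mixture* of tasks is a finite convex combination of them. If $K$ has error at most $\alpha$ on some tasks, the same holds for their mixtures.

### 2.2 Differential Privacy

As in [1], any two documents are adjacent.

**Definition 2.3 (Differential privacy [3]).** A synthesizer is *$\varepsilon$-DP* if $K(x,y)\le e^\varepsilon K(x',y)$ for all $x,x',y$. The least such $\varepsilon$ is its *privacy loss*. It is *$B$-dominated* by a distribution $q$ if $K(x,y)\le Bq(y)$ for all $x,y$.

If $K$ is $B$-dominated, then $B\ge1$, and the densities $k_x=K(x,\cdot)/q$ lie in the Hilbert space $L^2(q)$. They satisfy
$$\|k_x\|^2\le B,\qquad Kf(x)=\langle k_x,f\rangle. \tag{1}$$

**Lemma 2.4 (Envelope).** If $K$ is $\varepsilon$-DP, there are a distribution $q$ and a number $m\in(0,1]$ such that, with $B=me^\varepsilon$,
$$m\,q(y)\le K(x,y)\le B\,q(y)\quad\text{for all }x,y.$$
Moreover, $\sup\rho\le2\operatorname{err}_K(\rho)/m$ for every task, and $\sup f-\inf f\le2\operatorname{bias}_K(f)/m$ for every statistic.

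*Proof.* Define $m$ and $q$ by $m\,q(y)=\inf_xK(x,y)$. For a task, average $\rho(x,x')\le\rho(x,y)+\rho(x',y)$ over $y\sim q$, and use $q\le K(x,\cdot)/m$ for both inputs. For a statistic, let $\omega=\sup f-\inf f$. Any two rows of $K$ share mass $m$, so $Kf(x)-Kf(x')\le(1-m)\omega$. Hence $\omega\le2\operatorname{bias}_K(f)+(1-m)\omega$. ∎

### 2.3 Standard Tools

We use the Chernoff–Hoeffding bounds, also for sampling without replacement [4], and two further facts.

- **(F1)** For affine functions $\lambda_1,\dots,\lambda_n$ on $\mathbb R^d$, there are at most $(n+1)^d$ sets of the form $\{i:\lambda_i(z)\ge0\}$ with $z\in\mathbb R^d$ [5].
- **(F2)** A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$ [6].

**Lemma 2.5 (Minimax).** Let $\mathcal V$ be a convex set of affine functions on a polytope $\mathcal W$. If each function in $\mathcal V$ is nonpositive somewhere on $\mathcal W$, then all of them are nonpositive at a common point.

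*Proof.* For finitely many functions, this is von Neumann's minimax theorem. Compactness of $\mathcal W$ gives the general case. ∎

## 3 Synthetic Documents from a Codebook

We first describe the scenario and a simple mechanism. We then extract a codebook from an arbitrary synthesizer and deduce our privacy results.

### 3.1 Usage Scenario

An author releases one synthetic document. An analyst then runs a task from a family $\mathcal T$, which may be infinite. The synthesizer may depend on $\mathcal T$, but not on the analyst's choice. We assume that $\Delta=\sup_{\rho\in\mathcal T}\sup\rho$ is positive and finite. The quantity of interest is
$$\varepsilon^*(\alpha)=\inf\{\varepsilon:\text{ some $\varepsilon$-DP synthesizer has error at most $\alpha$ on every }\rho\in\mathcal T\}.$$

**Attacker Model.** The attacker knows $r$ distinct documents $x_1,\dots,x_r$, one for each suspect. She sees the output on a uniformly chosen one and must name the suspect. Her best success probability is the *attribution rate*
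$$\frac1r\sum_y\max_iK(x_i,y).$$

### 3.2 The Codebook Response Mechanism

The following number takes the role that the size of the output space has in [1]. Its definition does not involve privacy.

**Definition 3.1 (Simultaneous covering number).** A finite set $A\subseteq\Omega$ is an *$\alpha$-codebook* if $\min_{a\in A}\rho(x,a)\le\alpha$ for every $x\in\Omega$ and every mixture $\rho$ of tasks in $\mathcal T$. Let $N(\alpha)$ be the least size of an $\alpha$-codebook, or $\infty$ if there is none.

Given an $\alpha$-codebook and a document $x$, apply Lemma 2.5 to the functions $w\mapsto\sum_aw_a\rho(x,a)-\alpha$ on the probability vectors over $A$. We obtain a distribution $E(x,\cdot)$ on $A$ with expected error at most $\alpha$ on all tasks in $\mathcal T$. We call the synthesizer $E$ the *encoder*. It need not be private.

> **Algorithm 1: Codebook Response**
>
> **Input:** document $x$, codebook $A$ with encoder $E$, probability $\gamma\in(0,1]$
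>
> 1. Sample $a$ from $E(x,\cdot)$.
> 2. With probability $\gamma$, replace $a$ by a uniform element of $A$.
> 3. Output $a$.

The second step is randomized response [7], and it alone provides the privacy guarantee. Every element of $A$ is output with probability between $\gamma/|A|$ and 1. The mechanism therefore has
$$\text{privacy loss}\le\ln(|A|/\gamma),\qquad \text{error on }\rho\ \le\ \operatorname{err}_E(\rho)+\gamma\sup\rho. \tag{2}$$

### 3.3 Extracting a Codebook

We will draw the codebook at random from $q$. A union bound over tasks is not available, since there may be arbitrarily many. We therefore test the sample only against functions to which $K$ has been applied. By (1), these are linear functions of the short vectors $k_y$.

The next lemma handles such functions. Its proof combines double sampling [8] with a perceptron covering argument as in [9].

**Lemma 3.2 (Sampling).** Let $K$ be $B$-dominated by $q$. Let $\Psi$ be a linear space of functions on $\Omega$ of dimension at most $d$, and let
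$$\mathcal G=\{\,y\mapsto\psi(y)+\langle k_y,u\rangle:\ \psi\in\Psi,\ \|u\|\le U\,\}.$$
Let $\xi,\tau>0$, $\eta\in(0,1)$ and $t\ge2/\tau$. Denote by $\hat q$ the empirical distribution of $t$ independent samples from $q$. Then, except with probability at most $2(4t+1)^{d+4BU^2/\xi^2}e^{-\eta\tau t/2}$,
$$\hat q(g\ge-\xi)\ \ge\ (1-\eta)\,q(g\ge0)-\tau\qquad\text{for all }g\in\mathcal G. \tag{3}$$

*Proof.* We first fix points $y_1,\dots,y_{2t}$ and construct a small family of index sets. Given $u$, start with $u'=0$. While some $i$ has $|\langle k_{y_i},u-u'\rangle|>\xi/2$, add $\pm\frac{\xi}{2B}k_{y_i}$ to $u'$, with the sign of that inner product. By (1), each step lowers $\|u-u'\|^2$ by at least $\xi^2/(4B)$. So there are at most $4BU^2/\xi^2$ steps, and at most $(4t+1)^{4BU^2/\xi^2}$ possible results $u'$.

To the function $g$ given by $\psi$ and $u$, we assign the set
$$I=\{i:\psi(y_i)+\langle k_{y_i},u'\rangle\ge-\xi/2\}.$$
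It contains $\{i:g(y_i)\ge0\}$ and is contained in $\{i:g(y_i)\ge-\xi\}$. By (F1), at most $(4t+1)^{d+4BU^2/\xi^2}$ different sets arise.

Now let $y_1,\dots,y_t$ be the sample, and let $y_{t+1},\dots,y_{2t}$ be an independent second sample. Suppose that the first violates (3) for some $g$, and put $p=q(g\ge0)$. Let $X$ and $Y$ count the elements of $I$ in the first and second sample. Then $X<(1-\eta)tp-\tau t$. By (F2), $Y\ge tp-1$ with conditional probability at least $1/2$. In that case $X<(1-\eta)Y-\tau t/2$, so $Y\ge|I|/2$ and
$$Y-X>\frac{\eta|I|+\tau t}{2}\ge\sqrt{\eta\tau t\,|I|}. \tag{4}$$

Swapping each pair $(y_i,y_{t+i})$ independently with probability $1/2$ preserves the joint distribution. For fixed points and a fixed set $I$, the swaps turn $Y-X$ into a sum of at most $|I|$ independent signs. Hence (4) has probability at most $e^{-\eta\tau t/2}$. A union bound over $I$ completes the proof. ∎

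For an integer $j\ge1$ and a sufficiently large absolute constant $C$, we put
$$c_j=j+3\sqrt j+4,\qquad \Gamma_j(B)=C\,j\,B^{1+1/j}\ln(2jB).$$

**Theorem 3.3 (Universal codebook).** For every $B$-dominated synthesizer $K$ and every $j\ge1$, there is a set $A\subseteq\Omega$ with $|A|\le\Gamma_j(B)$ such that
$$\min_{a\in A}\rho(x,a)\le c_j\operatorname{err}_K(\rho)\qquad\text{for every task $\rho$ and every }x\in\Omega.$$

*Proof.* Put $\theta=1/\sqrt j$, $p=\theta/(1+\theta)=1/(1+\sqrt j)$ and $G=(B/p)^{1/j}$. Choose an integer $t\ge1$ with
$$t/32\ \ge\ 33\,BGp^{-2}\ln(4t+1).$$
Since $G\le2B^{1/j}$ and $p^{-2}\le4j$, we can take $t\le\Gamma_j(B)$.

*Choosing $A$.* Draw $t$ samples from $q$. For each $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\mu\ge p/(2B)$, apply Lemma 3.2 with $\Psi$ the constant functions and
$$U^2=2G\mu,\qquad \xi=p/2,\qquad\eta=1/2,\qquad\tau=\mu/4.$$
We have $BG\mu/p^2\ge1$, so the exponent $d+4BU^2/\xi^2$ is at most $33BG\mu/p^2$, and $\mu t/32\ge33$. The failure probability for $\mu$ is thus at most $2e^{-\mu t/32}$. These probabilities sum to less than 1. Let $A$ be the set of points of a sample that satisfies (3) for all these $\mu$.

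*Growing a ball.* Fix $x$ and $\rho$. By scaling, it suffices to find $a\in A$ with $\rho(x,a)\le c_j$ whenever $\operatorname{err}_K(\rho)\le1$. Consider the balls
$$S_i=\{y:\rho(x,y)\le(i+1)(1+\theta)\},\qquad 0\le i\le j.$$
By Markov's inequality, the output of $K$ lies within distance $1+\theta$ of its input with probability at least $p$. This holds for every input. Therefore
$$q(S_0)\ge K(x,S_0)/B\ge p/B,\qquad K(y,S_{i+1})\ge p\quad\text{for }y\in S_i,\ i<j.$$
Since $q(S_j)\le1$, some $i<j$ satisfies $q(S_{i+1})\le G\,q(S_i)$. Let $\mu$ be the power of two with $\mu\le q(S_i)<2\mu$. It is one of the values above.

*Finding a codeword.* The indicator $u$ of $S_{i+1}$ has $\|u\|^2\le2G\mu$. The function
$$g(y)=\langle k_y,u\rangle-p=K(y,S_{i+1})-p$$
is nonnegative on $S_i$. By (3), $\hat q(g\ge-p/2)\ge\mu/4>0$. So some $a\in A$ has $K(a,S_{i+1})\ge p/2$.

We now use the accuracy of $K$ on the input $a$. Every point of $S_{i+1}$ has distance at least $\rho(x,a)-(j+1)(1+\theta)$ from $a$, and the expected distance of the output from $a$ is at most 1. Hence
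$$\rho(x,a)\le(j+1)(1+\theta)+2/p\le c_j.\qquad∎$$

By Definition 2.3, an $\varepsilon$-DP synthesizer is $e^\varepsilon$-dominated by any one of its rows. A codebook of size $\Gamma_j(e^\varepsilon)$ can thus be found by running it repeatedly on a fixed dummy document.

### 3.4 Differential Privacy Results

We can now show that Algorithm 1 competes with every private synthesizer.

**Theorem 3.4 (Universality of codebook response).** Let $K$ be $\varepsilon$-DP and let $j\ge1$. There is an instance $Q$ of Algorithm 1 with $|A|\le\Gamma_j(e^\varepsilon)$ and
$$\ln(|A|/\gamma)\le(1+1/j)\,\varepsilon+O\big(\ln(2j(1+\varepsilon))\big)$$
such that $\operatorname{err}_Q(\rho)\le(c_j+1)\operatorname{err}_K(\rho)$ for every task $\rho$.

*Proof.* Take $m$ and $B$ from Lemma 2.4, and $A$ from Theorem 3.3. Then $A$ is a $c_j$-codebook for the convex family of all tasks with $\operatorname{err}_K(\rho)\le1$. By scaling, its encoder satisfies $\operatorname{err}_E(\rho)\le c_j\operatorname{err}_K(\rho)$ for every task.

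Let $\gamma=m/2$. Lemma 2.4 gives $\gamma\sup\rho\le\operatorname{err}_K(\rho)$, so the error bound follows from (2). Finally, $B/m=e^\varepsilon$ and $B\le e^\varepsilon$ give
$$|A|/\gamma\le2Cj\,e^{(1+1/j)\varepsilon}\ln(2je^\varepsilon).\qquad∎$$

**Corollary 3.5 (Necessary condition).** If an $\varepsilon$-DP synthesizer has error at most $\alpha$ on $\mathcal T$, there is a $B\ge1$ with
$$N(c_j\alpha)\le\Gamma_j(B)\qquad\text{and}\qquad\varepsilon\ge\ln B+\ln\frac{\Delta}{2\alpha}.$$

*Proof.* Take $B=me^\varepsilon$ from Lemma 2.4, which also gives $\Delta\le2\alpha/m$. Then apply Theorem 3.3 to all mixtures of tasks in $\mathcal T$. ∎

**Theorem 3.6 (Optimal privacy loss).** Let $0<\alpha\le\Delta$ and $j\ge1$, and put $H=\ln N(c_j\alpha)$. If $H=\infty$, then $\varepsilon^*(\alpha)=\infty$. Otherwise,
$$\frac{j}{j+1}\,H+\ln\frac\Delta\alpha-O\big(\ln(2j(1+H))\big)\ \le\ \varepsilon^*(\alpha)\ \le\ \ln N(\alpha/2)+\ln\frac{2\Delta}\alpha .$$

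*Proof.* For the upper bound, use (2) with a smallest $\alpha/2$-codebook and $\gamma=\alpha/(2\Delta)$.

For the lower bound, apply Corollary 3.5, which in particular forces $H<\infty$ if any private synthesizer is accurate enough. If $\ln B\ge H$, we are done. Otherwise $N(c_j\alpha)\le\Gamma_j(B)$ gives
$$H\le(1+1/j)\ln B+\ln\big(Cj(\ln(2j)+H)\big),$$
and we solve for $\ln B$. ∎

Thus the privacy loss is governed by the logarithm of an output space, as suggested in [1]. The relevant space is the smallest one with which a non-private synthesizer could serve the tasks.

#### 3.4.1 The Threshold for Authorship Attribution

One might hope to prevent attribution more cheaply by giving up differential privacy. The next theorem rules this out in the worst case over suspects. Its greedy step is Feinstein's maximal coding argument [10].

**Theorem 3.7 (Attribution threshold).** Let $\alpha>0$, $\sigma\in(0,1)$ and $r,j\ge1$.

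1. If $N(\alpha)<\infty$, some synthesizer with error at most $\alpha$ on $\mathcal T$ has attribution rate at most $N(\alpha)/r$ on any $r$ documents.
2. If $\Gamma_j(r/\sigma)<N(c_j\alpha/\sigma)$, every synthesizer with error at most $\alpha$ on $\mathcal T$ has attribution rate above $1-\sigma$ on some $r$ documents.

*Proof.* For the first part, use the encoder of a smallest $\alpha$-codebook.

For the second part, let $K$ be the synthesizer. Choose documents one at a time, and let $\nu$ be the pointwise maximum of the rows chosen so far, initially zero. Add a document $x$ whenever
$$\sum_y\max\{K(x,y)-\nu(y),0\}>1-\sigma.$$
Each addition raises the total mass of $\nu$ by more than $1-\sigma$. If we reach $r$ documents, we are done.

Otherwise the process stops with $\nu$ of mass less than $r$, and $\min\{K(x,\cdot),\nu\}$ has mass at least $\sigma$ for every $x$. Normalizing these minima gives a synthesizer $K'$. Since $K'(x,\cdot)\le\nu/\sigma$, it is $(r/\sigma)$-dominated. Since $K'\le K/\sigma$, its error on $\mathcal T$ is at most $\alpha/\sigma$. Theorem 3.3 now gives $N(c_j\alpha/\sigma)\le\Gamma_j(r/\sigma)$, a contradiction. ∎

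Up to a constant factor in the radius, attribution is therefore preventable among many more than $N$ suspects. It is unavoidable for some group of about $N^{j/(j+1)}$ suspects.

Approximate differential privacy does not help either. An $(\varepsilon,\delta)$-DP synthesizer has attribution rate at most $e^\varepsilon/r+\delta$. For $\delta\le1/4$, taking $r=\lceil4e^\varepsilon\rceil$ and $\sigma=1/2$ gives $N(2c_j\alpha)\le\Gamma_j(2r)$.

#### 3.4.2 Keeping the Privacy Parameter

Our second construction has the best possible error factor and loses no privacy. It also preserves the bias, which is what matters when the analyst averages over a large corpus. A statistic with small bias may fluctuate widely under $K$, so we cannot grow balls. We use the spectrum of $K$ instead.

**Lemma 3.8 (Statistics with small bias).** Let $K$ be $B$-dominated. There is a space $\Psi$ of dimension at most $4B+1$, containing the constants, with the following property. Whenever $\operatorname{bias}_K(f)\le1$, there are $\psi\in\Psi$ and $u\in L^2(q)$ with $\|u\|\le2$ such that $Kf(y)=\psi(y)+\langle k_y,u\rangle$ for all $y\in\Omega$.

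*Proof.* As an operator on $L^2(q)$, $K$ has squared Hilbert–Schmidt norm $\sum_xq(x)\|k_x\|^2\le B$. So at most $4B$ of its singular values exceed $1/2$. Write $K=K_1+K_2$ with $\operatorname{rank}K_1\le4B$ and $\|K_2\|\le1/2$.

Let $e=f-Kf$, so that $\|e\|\le1$. Then $(I-K_2)f=K_1f+e$, and hence
$$f=(I-K_2)^{-1}K_1f+u,\qquad u=(I-K_2)^{-1}e,\qquad\|u\|\le2.$$
Take the inner product with $k_y$. The claim follows if $\Psi$ is spanned by the constants and the functions $y\mapsto\langle k_y,\varphi\rangle$ with $\varphi$ in the range of $(I-K_2)^{-1}K_1$. ∎

**Theorem 3.9 (Compression with the same privacy).** Let $K$ be $\varepsilon$-DP and let $\eta\in(0,1]$. There is an $\varepsilon$-DP synthesizer $Q$ with
$$O\big(e^{2\varepsilon}\,\eta^{-4}\,(\varepsilon+\ln(2/\eta))\big)$$
possible outputs such that, for all statistics $f$ and all tasks $\rho$,
$$\operatorname{bias}_Q(f)\le(3+\eta)\operatorname{bias}_K(f),\qquad\operatorname{err}_Q(\rho)\le(3+\eta)\operatorname{err}_K(\rho).$$

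*Proof.* We prove the factor $3+7\eta$ for $\eta\le1/7$, which is equivalent. Put $R=e^\varepsilon$, and take $q$, $m$ and $B=mR$ from Lemma 2.4.

It suffices to treat the bias. Indeed, the statistic $f=\rho(x,\cdot)$ has $\operatorname{bias}_K(f)\le\operatorname{err}_K(\rho)$ by the triangle inequality, and $Qf(x)-f(x)$ is the error of $Q$ at $x$.

If $m>1-\eta$, Lemma 2.4 gives $\sup f-\inf f\le3\operatorname{bias}_K(f)$, so a constant synthesizer works. Otherwise put $m'=m/(1-\eta)\le\min\{1,3m/2\}$.

*The outputs.* Apply Lemma 3.2 with $\Psi$ from Lemma 3.8, $U=2$, $\xi=\eta$ and $\tau=\eta/R$. The failure probability is at most $2(4t+1)^{21R/\eta^2}e^{-\eta^2t/(2R)}$. This is less than 1 for some $t$ of the stated order. Fix a sample $a_1,\dots,a_t$ that satisfies (3), and let
$$\mathcal W=\Big\{w\in\mathbb R^t:\ \sum_iw_i=1,\quad \frac{m'}t\le w_i\le\frac{m'R}t\Big\}.$$
This polytope contains the uniform vector. Any synthesizer that outputs $a_i$ with probability $w_i(x)$, where $w(x)\in\mathcal W$, is $\varepsilon$-DP.

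*One statistic.* Fix $x$ and a statistic $f$ with $\operatorname{bias}_K(f)\le1$. Put $g=Kf$ and $h=\sup g-g$. By Lemma 2.4, $0\le h\le2/m$. Write $F(s)=q(h\le s)$ and $\hat F(s)=\hat q(h\le s)$. By Lemma 3.8, we may apply (3) to $s-h$. This gives
$$\hat F(s+\eta)\ge(1-\eta)F(s)-\eta/R\qquad\text{for all }s. \tag{5}$$

We construct $w\in\mathcal W$ as follows. Give each index the weight $m'/t$. Then distribute the remaining mass in order of increasing $h(a_i)$, filling each weight up to $m'R/t$. For any threshold $s$, either all indices with $h(a_i)\le s$ have the maximum weight, or all others have the minimum weight. So the total weight of the indices with $h(a_i)>s$ satisfies
$$w(h>s)\le\max\{1-m'R\hat F(s),\ m'(1-\hat F(s))\}.$$
Lemma 2.4, on the other hand, gives
$$K(x,\{h>s\})\ge\max\{1-mRF(s),\ m(1-F(s))\}.$$
Combining these with (5) and $m'(1-\eta)=m$, we obtain
$$w(h>s+\eta)\le K(x,\{h>s\})+2m'\eta\le K(x,\{h>s\})+3m\eta.$$
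Integration over $0\le s\le2/m$ yields $\sum_iw_ih(a_i)\le Kh(x)+7\eta$. We now use the bias bound three times:
$$\sum_iw_if(a_i)\ \ge\ \sum_iw_ig(a_i)-1\ \ge\ K^2f(x)-1-7\eta\ \ge\ f(x)-3-7\eta .$$

*All statistics.* The statistics with $\operatorname{bias}_K(f)\le1$ form a convex set. By Lemma 2.5, a single $w(x)\in\mathcal W$ satisfies $\sum_iw_i(x)f(a_i)\ge f(x)-3-7\eta$ for all of them. The set is also closed under negation, so the bound is two-sided. The vectors $w(x)$ define $Q$, and scaling completes the proof. ∎

To apply this to term frequencies, let $V$ be a vocabulary and let $\Omega$ consist of the rational probability vectors on $V$. Let $\mathcal F\subseteq\mathbb R^V$ be a set of weight vectors $b$, each defining a score $x\mapsto b\cdot x$. The *effective vocabulary size* $L(\alpha)$ is the least size of a set $W\subseteq V$ such that every word can be replaced by a distribution on $W$ while changing each score by at most $\alpha$.

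**Corollary 3.10 (Vocabulary bound).** If an $\varepsilon$-DP synthesizer has bias at most $\alpha$ on all scores from $\mathcal F$, then $L(4\alpha)=O((1+\varepsilon)e^{2\varepsilon})$.

*Proof.* Let $K(v,v')$ be the expected frequency of $v'$ in the output on the one-word document $v$. This is an $\varepsilon$-DP synthesizer on $V$ with $\operatorname{bias}_K(b)\le\alpha$ for all $b\in\mathcal F$. Apply Theorem 3.9 with $\eta=1$. ∎

Conversely, we can sample one word, replace it by a word of $W$, and apply randomized response. By (2), this has privacy loss at most $\ln L(\alpha)+\ln(\Delta/\alpha)$ for $\gamma=\alpha/\Delta$, and its bias is at most $2\alpha$. So the logarithm of the effective vocabulary size is both necessary and sufficient, up to constants and the term $\ln(\Delta/\alpha)$.

## 4 Evaluation

In this section, we show that our bounds are tight, compare them with packing bounds, and work out the formula for linear classifiers.

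### 4.1 Tightness of the Bounds

**Theorem 4.1 (Lower bound on codebooks).** Let $j\ge0$ be an integer and let $0<c<j+3$. There is an integer $\ell$ such that the following holds for all large $D$. Some synthesizer $K$ on a finite set has privacy loss at most $\ln((j+2)\ell^2D^j)$, and every synthesizer $Q$ with at most $(D/(2\ell))^{j+1}$ possible outputs satisfies
$$\operatorname{err}_Q(\rho_f)\ge\operatorname{bias}_Q(f)>c\operatorname{err}_K(\rho_f)$$
for some statistic $f$. No privacy is required of $Q$.

*Proof.* Choose $\ell\ge2$ with $c\,(1+3(j+3)/\ell)<j+3$, and put $n=\ell D^{j+1}$. Let $\Omega$ consist of disjoint layers $X_0,\dots,X_{j+1}$ of size $n$. For $i\le j$, give each $y\in X_i$ an independent uniform set of $D$ *children* in $X_{i+1}$. For $x\in X_0$, let $Y_i(x)$ be its set of descendants in $X_i$, with $Y_0(x)=\{x\}$.

For large $D$, there is a choice with the following properties:

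- **(P1)** Every point has at most $2D$ parents.
- **(P2)** For all $x\in X_0$, $i\le j$ and $y\in X_i$, at most $2D/\ell$ children of $y$ are also children of a point in $Y_i(x)\setminus\{y\}$.

Indeed, the number of parents of a point outside $X_0$ is binomial with mean $D$. The children of $Y_i(x)\setminus\{y\}$ form a set of size at most $n/\ell$ that is independent of the children of $y$. So each condition fails with probability exponentially small in $D$, and there are only polynomially many conditions.

*The synthesizer.* With probability $1/\ell$, $K$ outputs a uniform element of $\Omega$. Otherwise it outputs a uniform child of its input, or a uniform element of $X_{j+1}$ if the input lies in $X_{j+1}$. All entries of $K$ lie between $1/(\ell(j+2)n)$ and $1/D$, which gives the privacy bound.

*The statistic.* Let $A$ be the set of outputs of $Q$. Let $\pi(y)$ be the probability that a walk from $y$ along uniform children, ending in $X_{j+1}$, meets $A$. The starting point counts as visited. By (P1), a walk from a uniform point of $X_0$ visits any given point with probability at most $2^{j+1}/n$. So some $x\in X_0$ has
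$$\pi(x)\le2^{j+1}|A|/n\le\ell^{-j-2}.$$
Put $Z_0=\{x\}$. For $1\le i\le j+1$, let $Z_i$ consist of those children $z$ of points in $Z_{i-1}$ that satisfy $\pi(z)\le\ell^{\,i-j-2}$. These sets avoid $A$, since $\pi=1$ on $A$. Define $f=j+2-i$ on $Z_i$, $f=-1$ on $A$, and $f=0$ elsewhere.

Consider a step of $K$ from $y$ that does not use the uniform distribution on $\Omega$. There are three cases.

- Let $y\in Z_i$ with $i\le j$. Then $\pi(y)$ is the average of $\pi$ over its children. By Markov's inequality, the output lies in $Z_{i+1}$ except with probability $1/\ell$.
- Let $y\in X_i\setminus Z_i$ with $i\le j$. By (P2), the output avoids $Z_{i+1}$ except with probability $2/\ell$. Both values of $f$ then lie in $\{-1,0\}$.
- Let $y\in X_{j+1}$. Then $|f(y)|\le1$, and the output has $f=0$ except with probability $2/\ell$.

Altogether, $f$ changes by more than 1 with probability at most $3/\ell$, and it never changes by more than $j+3$. Hence $\operatorname{err}_K(\rho_f)\le1+3(j+3)/\ell$. But $f(x)=j+2$ and $Qf(x)=-1$, so $\operatorname{bias}_Q(f)\ge j+3$. ∎

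Let $\beta(c)$ be the infimum of all $\beta$ such that every $\varepsilon$-DP synthesizer can be matched within a factor $c$ on all tasks using $O_{c,\beta}(e^{\beta\varepsilon})$ outputs. Theorems 3.4, 3.9 and 4.1 give the following values.

| Error factor $c$ | Exponent $\beta(c)$ |
|---|---|
| $c<3$ | $\infty$: no function of $\varepsilon$ bounds the number of outputs |
| $3<c<4$ | exactly $2$ |
| $c\to\infty$ | $1+(1+o(1))/c$ |

Taking for $\mathcal T$ all tasks with $\operatorname{err}_K(\rho)\le\alpha$ also shows that the change of radius in Theorem 3.6 cannot be avoided.

### 4.2 Comparison with Packing Bounds and Other Output Formats

Let $\Omega$ consist of $L$ one-word documents. For each word $v$, let $\mathcal T$ contain the task given by the indicator of $v$. Then $N(\alpha)=L$ for every $\alpha<1$, so a synthesizer with small error needs a privacy loss of order $\ln L$.

No packing argument in a single mixture detects this. The mixture with weights $\mu_v$ gives distinct words $v,v'$ the distance $\mu_v+\mu_{v'}$. The words with $\mu_v>\alpha/2$, together with one other word, form an $\alpha$-net of size at most $2/\alpha+1$.

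The example also shows that outputs must be documents for our results to hold. Let $\alpha\le1/4$. Flipping each bit of the indicator vector with probability $\alpha$, as in RAPPOR [11], answers every task with error $\alpha$. Its privacy loss is at most $2\ln(1/\alpha)$ for any $L$.

Such a mechanism cannot be compressed independently of $L$. If a mechanism with $t$ outputs lets the analyst answer every task with error at most $1/4$, its $L$ rows have pairwise $\ell_1$-distance at least 1. A volume comparison then gives $L\le3^t$.

### 4.3 Linear Classifiers

The experiments in [1] use naïve Bayes and a linear SVM. Both compute linear scores, which suggests the following two families. Let $\Omega$ consist of the rational probability vectors on $L$ words.

**Proposition 4.2.** Let $\alpha$ be below a small absolute constant, and let $L\ge\alpha^{-4}$. For the tasks $|b\cdot(x-y)|$, we have

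1. $\varepsilon^*(\alpha)=\Theta(\alpha^{-2}\ln L)$ if $b$ ranges over $[0,1]^L$;
2. $\varepsilon^*(\alpha)=\Theta(\alpha^{-1}\ln L)$ if $b$ ranges over the Euclidean unit ball.

*Proof.* By Theorem 3.6 with $j=1$, it suffices to estimate $\ln N$ at radii of order $\alpha$.

For the upper bounds, we use the at most $L^n$ documents of length $n$. In the first case, sampling $n$ independent words has error at most $1/\sqrt n$. In the second case, round $nx$ to an integer vector by dependent rounding [12]. This is unbiased, preserves the sum, rounds each coordinate up or down, and gives nonpositive covariances. The covariance matrix has zero row sums and diagonal entries at most $1/4$, so its norm is at most $1/2$. The error is thus at most $1/n$.

For the lower bounds, let $x$ be uniform on a set $T$ of $k$ words. Call a word *heavy* in a document $a$ if its frequency is at least $1/(2k)$. Suppose that fewer than half of the words of $T$ are heavy in $a$.

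In the first case, mix uniformly over $b\in\{0,1\}^L$. By Khintchine's inequality, the distance from $x$ to $a$ is at least $\|x-a\|_2/\sqrt8>1/(8\sqrt k)$. In the second case, mix uniformly over the coordinates in $T$. The distance then exceeds $1/(4k)$. Choose $k=\lfloor1/(64\alpha^2)\rfloor$ and $k=\lfloor1/(4\alpha)\rfloor$, respectively, so that the distance exceeds $\alpha$.

An $\alpha$-codebook must therefore contain, for every $T$, a document in which at least half of $T$ is heavy. A document has at most $2k$ heavy words, so it serves at most a fraction $2^k(2k/L)^{k/2}$ of all sets $T$. Hence $\ln N(\alpha)\ge\frac k2\ln\frac L{8k}$. ∎

A total loss of order $n\ln L$ for $n\approx\alpha^{-2}$ sampled words, which is the form that SynTF's guarantee takes, is thus necessary for bounded weights. For weights of bounded Euclidean norm, a factor $1/\alpha$ can be saved.

## 5 Related Work

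**Private Text Synthesis.** Our model and question come from [1]. Later work relaxed adjacency to a metric on words or documents [13, 14]. Mattern et al. [15] discuss the limits of word-level mechanisms, including the growth of the loss with document length. Our bounds concern all synthesizers under the original adjacency notion.

**Packing and Representation.** For a single metric, the relation between pure privacy and covering numbers is the packing argument [2]. The closest work for families of metrics is that of Beimel, Nissim and Stemmer [16]. They characterize pure private learning by *random* lists of hypotheses. Making the list deterministic costs them a term that depends on the domain, and this term is necessary in general. Feldman and Xiao [17] relate the two kinds of lists to communication with and without shared randomness.

The usual derandomization is a union bound in the manner of Newman [18]. In our setting it multiplies the codebook size by $\ln(|\Omega||\mathcal T|)$. For a discretization of all statistics, this factor is already of order $|\Omega|$, so the bound says nothing. Our theorems remove the dependence on $\Omega$ and $\mathcal T$ entirely.

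**Compression of Local Randomizers.** Bassily and Smith [19] and Shah et al. [20] compress local randomizers using shared randomness. Feldman and Talwar [21] use pseudorandom generators. We borrow from this line of work the idea of sampling candidates from a reference distribution. Theorem 3.9 needs neither shared randomness nor a computational assumption, but it applies only to synthesizers.

**Private Sampling.** Park et al. [22], Takakura et al. [23] and Asoodeh [24] find optimal locally private samplers for particular losses, namely $f$-divergences, Wasserstein distance and joint total variation. The samplers in [22, 24] include mixtures with a reference distribution, as in Algorithm 1.

**Techniques.** The choice of a slowly growing ball is familiar from sparse graph partitions [25]. The use of $K^2$ in Theorem 3.9 was suggested by the Dunford–Pettis theorem that the square of a weakly compact operator on $L^1$ is compact [26]. The effective vocabulary resembles anchor words in topic models [27] and generating sets for convex hulls [28].

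## 6 Conclusion

We have shown that the privacy loss needed for a synthetic document is determined by a simultaneous covering number of the analyst's tasks. Randomized response on a fixed codebook attains it, and the same number governs authorship attribution. Where this number is large, a large $\varepsilon$ cannot be avoided by a better synthesizer.

Our results have limits. They require accuracy on every document, including those the synthesizer can produce, so they do not cover guarantees that hold only on average over a corpus. The codebooks are exponentially large in $\varepsilon$, and we make no claim of efficiency. The exact value of $\beta(c)$ remains open at $c=3$ and for finite $c\ge4$.
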